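# Approximate domain optimization of Lipschitz criteria: exact exponents on the Euclidean ball and on the max-norm cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point is an approximate domain optimizer if the criterion exceeds its value by more than $\epsilon$ on at most a fraction $\alpha$ of the domain. We study how many evaluations an adaptive randomized method needs to find one, with confidence $\rho\ge1/2$, for every $L$-Lipschitz criterion with values in $[0,1]$. On the Euclidean ball of radius $R$ in dimension $n\ge2$, for $\alpha\le1/2$ and $\epsilon<\min\{1,LR\}$, the answer is

$$\min\left\{\frac{\log\frac1{1-\rho}}{\sin^n\omega},\ \Big(\frac{LR}{\epsilon}\Big)^n\right\},\qquad \omega=\min\Big\{\arcsin\alpha^{1/n}+\arcsin\frac{\epsilon}{LR},\ \frac\pi2\Big\},$$

up to a factor polynomial in $n$. On the cube with the maximum norm we find the answer up to a constant factor, for fixed $\rho<1$. The lower bounds apply to Markov chain Monte Carlo optimization with any proposal and any cooling schedule.

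## I. Introduction

A Lipschitz function on a bounded domain can always be maximized by evaluating it on a fine grid. In high dimension the grid is out of reach: covering the unit ball of $\mathbb R^{100}$ takes more than $10^{52}$ balls of radius $0.3$. If the aim is to come within $\epsilon$ of the maximum, neither adaptation nor randomization avoids this exponential cost [5], [6]. Random search offers a different guarantee. The best of about $1/\alpha$ uniform points is likely to lie in the top fraction $\alpha$ of the domain, in any dimension and for any criterion [2], [4].

Following Vidyasagar [3], Lecchini-Visintini, Lygeros and Maciejowski [1] combined the two tolerances in the notion of *approximate domain optimizer*. They used it to give finite-time guarantees for Markov chain Monte Carlo (MCMC) optimization. For Lipschitz criteria they converted the tolerance $\alpha$ into a tolerance on the value. They also suggested that algebraic cooling could bring the number of iterations down to a polynomial in $1/\epsilon$ and $\log(1/\alpha)$.

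In this paper we ask what the best possible guarantee is, under the same assumptions and over all methods. The two classical arguments give about $1/\alpha$ and $(LR/\epsilon)^n$ evaluations. Later work has refined Lipschitz optimization with $\alpha=0$ [7], [8], and noisy search for a top fraction without regularity [9]. We know of no earlier result on the joint dependence on the two tolerances.

We show that the smaller of the classical bounds can be exponentially far from the truth. On the Euclidean ball, for $\alpha\le1/2$, each tolerance corresponds to an angle, and the two angles add. We obtain the cost for every confidence $\rho\ge1/2$, up to a factor polynomial in $n$. On the cube with the maximum norm, the cost at fixed confidence is given by an integer packing problem. On every convex subset of the Euclidean ball, it is at most of order $\alpha^{-1/(1+\epsilon/LR)}$, whatever the dimension. Without convexity there may be no gain over $1/\alpha$.

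Our arguments have two sources. The first is the theory of coverings. For $\alpha=0$ and a convex domain, the quantity $1/p^*$ below is a fractional covering number [11], and the bound $(LR/\epsilon)^n$, with a polynomial factor, is due to Rogers [10]. The second is isoperimetry. We use the spherical isoperimetric inequality and the Brunn–Minkowski inequality [12]. Enlarged spherical caps play a related role in compression for similarity queries [13], and enlargements in the maximum norm are studied in [14], [15]. In our problem a set is measured by volume, while its enlargement is measured by a search distribution that can be optimized. That it pays to shrink the search distribution in high dimension has been observed in work on covering by random points [16].

Section II fixes the definitions. Section III gives a reduction valid on every compact domain, and the result for the ball. Sections IV and V treat other domains and noisy evaluations. Section VI compares the bounds with those of existing methods, and Section VII concludes. All proofs are in the Appendix.

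## II. Approximate optimizers and their cost

Let $n\ge2$ and fix a norm on $\mathbb R^n$. We use the assumptions of [1].

**Assumption 1.** The domain $\Theta$ is compact, has positive volume, and lies in the ball of radius $R$ about the origin. The criterion $U:\Theta\to[0,1]$ is $L$-Lipschitz.

Let $\mu$ be the uniform probability measure on $\Theta$.

**Definition 1** ([1]). A point $\theta$ is an *approximate domain optimizer* with value imprecision $\epsilon$ and residual domain $\alpha$ if

$$\mu\{\theta': U(\theta')>U(\theta)+\epsilon\}\le\alpha .$$

The set of these points is denoted by $\Theta(\epsilon,\alpha)$.

If $\Theta$ is convex, $\Theta(\epsilon,0)$ is the set of points whose value is within $\epsilon$ of the maximum. Throughout, $0<\epsilon<\min\{1,LR\}$, $0\le\alpha<1$ and $1/2\le\rho\le1$. We write

$$r=\frac{\epsilon}{LR},\qquad s=\alpha^{1/n},\qquad \ell=\log\frac1{1-\rho},$$

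with $\ell=\infty$ for $\rho=1$. The letter $c$ denotes a sufficiently large absolute constant. By rescaling we take $R=1$, so that $L=\epsilon/r$.

**Definition 2.** A *method with $N$ evaluations* evaluates $U$ at $N$ points of $\Theta$ and returns one of them. Each choice is a measurable function of a random seed and of the values seen so far. The method has *confidence* $\rho$ if, for every $U$ satisfying Assumption 1, its output lies in $\Theta(\epsilon,\alpha)$ with probability at least $\rho$. The least $N$ for which such a method exists is denoted by $N^*$.

The method may depend on $\Theta$ and on all the parameters. Requiring the output to be an evaluated point costs at most one evaluation.

We do not use the conversion in Theorem 1 of the arXiv version of [1], which overlooks the boundary of the domain. For $U(\theta)=\theta$ on $[0,1]$, the point $1-\alpha-\epsilon$ lies in $\Theta(\epsilon,\alpha)$ and is $\epsilon+\alpha$ below the maximum, whereas that theorem gives $\epsilon+\alpha/2$.

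## III. Optimization by random search: optimal finite-time guarantees

For $A\subseteq\Theta$ let $A_t=\{\theta\in\Theta: d(\theta,A)\le t\}$. For a probability measure $\nu$ on $\Theta$ define

$$p(\nu)=\inf\{\nu(A_r): A\subseteq\Theta\text{ compact},\ \mu(A)>\alpha\},\qquad p^*=\sup_\nu p(\nu).$$

Our first result says that, in the worst case, little is lost by choosing the points without looking at the criterion.

**Theorem 1.** *Let Assumption 1 hold, with any norm.*

*(i) If $\rho<1$, then $\rho/p^*\le N^*\le \ell/p^*+1$.*

*(ii) Let $\alpha<1/2$. For every $\rho\in[1/2,1]$ there is a method that evaluates a fixed finite set, together with independent draws from one distribution, and returns the best point. It uses at most $cN^*n\log n$ evaluations, and has confidence $\rho$ for imprecision $(1+6/n)\epsilon$ and residual domain $2\alpha$.*

Part (i) determines $N^*$ up to a constant when $\rho$ is fixed. Part (ii) stays informative as $\rho\to1$, when the two sides of (i) separate.

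We now solve the problem on the ball. For $s,r\ge0$ let

$$h(s,r)=\begin{cases}s\sqrt{1-r^2}+r\sqrt{1-s^2}&\text{if } s^2+r^2<1,\\ 1&\text{otherwise.}\end{cases}$$

In the first case $h(s,r)=\sin(\arcsin s+\arcsin r)$. Let $\nu_r$ be the distribution of

$$\sqrt{1-r^2}\,(\xi_1,\dots,\xi_n),\qquad \xi\text{ uniform on the unit sphere of }\mathbb R^{n+1}.$$

**Theorem 2.** *Let $\Theta$ be the Euclidean unit ball, with the Euclidean norm. Let $\alpha\le1/2$ and $h=h(s,r)$. Then*

$$\frac{h^n}{2(n+1)}\le p(\nu_r)\le p^*\le cn\,h^n. \tag{1}$$

*Moreover, for every $\rho\in[1/2,1]$,*

$$\frac{W}{cn^2\log n}\le N^*\le cn^2(\log n)\,W,\qquad W=\min\{\ell\,h^{-n},\ r^{-n}\}. \tag{2}$$

We draw four consequences.

First, the two tolerances reinforce each other. The classical bounds are $s^{-n}$ and $r^{-n}$. For $s=r\le1/\sqrt2$, the value $h^{-n}$ is smaller than both by the factor $(2\sqrt{1-r^2})^n$.

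Second, there is a transition on the circle $s^2+r^2=1$. For fixed $(s,r)$ inside it, every method needs exponentially many evaluations. On and outside it, that is, for $\alpha\ge(1-r^2)^{n/2}$, it is enough to draw $\lceil2(n+1)\ell\rceil$ points from $\nu_r$.

Third, the gain comes from randomization. For $\rho=1$, and hence for deterministic methods, the cost is $r^{-n}$ up to a polynomial factor, even when $\alpha=1/2$. Up to such factors, the cost grows linearly in $\ell$ until it reaches that level.

Fourth, the search distribution $\nu_r$ depends on neither $\alpha$ nor $\rho$.

For example, take $n=100$, $r=0.3$ and $\alpha=10^{-9}$. The classical bounds are $10^9\ell$ and more than $10^{52}$. Here $h^{-n}\approx166$, and (1) shows that $3.4\cdot10^4\,\ell$ draws from $\nu_r$ suffice.

## IV. Other domains

On the cube the answer is combinatorial. For integers $1\le k\le\lceil1/r\rceil$ let

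$$s_k=\frac{1+r}{k}-r>0 .$$

This is the relative length of each of $k$ equal intervals that fill $[-1,1]$ apart from gaps of length $2r$ between them. Let

$$N_\square=\max\{k_1\cdots k_n:\ s_{k_1}\cdots s_{k_n}>\alpha\}.$$

**Theorem 3.** *Let $\Theta=[-1,1]^n$, with the maximum norm. Then $N_\square\le1/p^*\le2N_\square$. Hence, for $\rho<1$,*

$$\rho N_\square\le N^*\le2\ell N_\square+1 .$$

*If $\alpha>0$ and $n\ge\log_2(1/\alpha)$, then*

$$\tfrac12\alpha^{-\kappa}\le N_\square\le\alpha^{-\kappa},\qquad \kappa=\frac{\log2}{\log(2/(1-r))}.$$

So in high dimension the cost on the cube is a power of $1/\alpha$ smaller than one. Some saving of this kind holds on every convex domain with the Euclidean norm. It can fail on other domains.

**Proposition 4.** *Let the norm be Euclidean.*

*(i) For every convex $\Theta$ in the unit ball,*

$$p^*\ge\Big(\frac{s+r}{1+r}\Big)^n\ge\alpha^{1/(1+r)} .$$

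*(ii) If $\Theta$ is the unit ball and $\alpha=0.45^n$, then $p^*\le cn\,\alpha^{1-5r/2}$.*

*(iii) If $\alpha\ge r^n$, there is a compact $\Theta$ in the unit ball with $1/p^*\ge1/\alpha-1$.*

Over convex domains of all dimensions, the worst exponent of $1/\alpha$ therefore lies between $1-5r/2$ and $1/(1+r)$.

## V. Expected-value criteria

Suppose now that an evaluation at $\theta$ returns an independent sample $g(x,\theta)\in[0,1]$ with mean $U(\theta)$. As in [1], the distribution of $x$ may depend on $\theta$. Each evaluation uses a fresh sample. Let $T^*$ be the least number of samples that gives confidence $\rho$ on all such problems satisfying Assumption 1.

**Proposition 5.** *Let $\epsilon\le1/6$ and $\rho<1$. On any domain with $p^*\le1/8$,*

$$T^*\ge\frac1{144\,\epsilon^2p^*}.$$

*In the setting of Theorem 2, if $h^n\le1/(cn)$, then*

$$\frac{h^{-n}}{cn\,\epsilon^2}\le T^*\le\frac{cn^3\ell^2\,h^{-n}}{\epsilon^2}.$$

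In this range and at fixed confidence, noise multiplies the cost by $\epsilon^{-2}$, up to a polynomial in $n$. It does not change the exponent.

## VI. Comparison with other approaches

A run of $k$ iterations of Algorithm I of [1] evaluates $U$ at $k+1$ points. Algorithm II of [1] reduces to it when there is no noise. Our lower bounds therefore hold for both, with any proposals and any cooling schedule.

In [1, Section VI], an algebraic schedule is completed in a number of iterations polynomial in $\log(1/\alpha)$, and convergence is left open. By Proposition 4(ii), no such schedule can carry a guarantee valid in all dimensions. This holds even for Lipschitz criteria on a ball with a fixed $r<2/5$. Without the Lipschitz assumption the obstruction is classical.

The explicit convergence bounds of [1] use independent uniform proposals. The method of [3], as applied in [1], also uses uniform points. Uniform points do not attain the optimal exponent.

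**Proposition 6.** *In the setting of Theorem 2, let $\tilde r=r\sqrt{1-r^2/4}$. A method that returns one of $N$ uniformly distributed points and has confidence $\rho$ satisfies*

$$N\ge\frac{h(s,\tilde r)^{-n}}{cn^2}.$$

Since $\tilde r<r$, the loss is exponential in $n$ for fixed $\rho<1$ and fixed $s,r$ with $s^2+\tilde r^2<1$. Table I collects the bounds.

| Method | Evaluations | Type of bound |
|---|---|---|
| Uniform random search [2]–[4] | $s^{-n}$ | upper |
| Covering [5], [10] | $r^{-n}$ | upper |
| Best deterministic method (Theorem 2) | $r^{-n}$ | upper and lower |
| Uniform points or uniform proposals (Proposition 6) | $h(s,\tilde r)^{-n}$ | lower |
| Best method (Theorem 2) | $h(s,r)^{-n}$ | upper and lower |

TABLE I: Number of exact evaluations on the Euclidean ball, for $\alpha\le1/2$ and fixed $\rho<1$, up to factors polynomial in $n$. Chains with uniform proposals start at a uniform point.

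## VII. Conclusions

We have determined the cost of approximate domain optimization of Lipschitz criteria in two cases. On the Euclidean ball, for $\alpha\le1/2$ and every $\rho\ge1/2$, it is known up to a polynomial in the dimension. On the max-norm cube, at fixed confidence, it is known up to a constant. In both cases independent sampling from a suitable distribution attains the optimal exponent at fixed confidence, so MCMC cannot improve that exponent in the worst case.

We have not determined the exact exponent for the cube with the Euclidean norm, or for the worst convex domain.

## Appendix

We write $B(x,t)$ for a closed ball, $v_n$ for the volume of the Euclidean unit ball, and $r_j=(1+j/n)r$. Comparing the ball with a cylinder and with a double cone gives $1/2\le v_{n-1}/v_n\le n/2$.

A set is *$\tau$-separated* if its mutual distances exceed $\tau$. By comparison of volumes, a ball of radius $t$ contains at most $(1+2t/\tau)^n$ points of such a set.

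Given a method, let $y_1,\dots,y_N$ be the points it evaluates when every answer is $0$. They depend only on the seed. Let $m(S)$ be the expected number of indices $j$ with $y_j\in S$. Thus $m$ is a measure of total mass $N$.

For the proof of Theorem 1 we need three lemmas.

**Lemma 7.** *(a) Suppose a random finite set $Q\subseteq\Theta$ meets $A_r$ with probability at least $\rho$, for every compact $A$ with $\mu(A)>\alpha$. Then returning the best point of $Q$ has confidence $\rho$. This holds for every $\epsilon>0$.*

*(b) Let $A$ be measurable with $\mu(A)>\alpha$, and let $t>r$. For every seed such that no $y_j$ lies in $A_t$, the method fails on the criterion*

$$U_{A,t}(\theta)=\min\{1,\ L\,(t-d(\theta,A))_+\}.$$

*Proof:* (a) Let $u$ be the least number with $\mu\{U>u\}\le\alpha$. Then $\Theta(\epsilon,\alpha)=\{U\ge u-\epsilon\}$. For $u'<u$, the compact set $A=\{U\ge u'\}$ has measure greater than $\alpha$, and $U\ge u'-\epsilon$ on $A_r$. Hence $\max_QU\ge u'-\epsilon$ with probability at least $\rho$. Let $u'\uparrow u$.

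(b) The criterion satisfies Assumption 1, vanishes outside $A_t$, and exceeds $\epsilon$ on $A$. The method sees only zeros and returns a point of value $0$. That point is not in $\Theta(\epsilon,\alpha)$. ∎

The next lemma gives the dependence on the confidence. The hard set is perforated at random, in the hope that the holes surround all the nearby evaluation points.

**Lemma 8.** *Let the method have confidence $\rho\in[1/2,1]$. Let $C\subseteq\Theta$ be compact with $\mu(C)\ge2\alpha$ and $\mu(C)>0$, and let $X$ be uniform in $C$. Put $\beta=(2n+5)^{-n}/32$ and $\Lambda=16\log(1/\beta)$. Then*

$$\max\Big\{32\,\mathbb E\,m(B(X,r_3)),\ \frac\Lambda\ell\,m(C_{r_1})\Big\}\ge1 .$$

*Proof:* Suppose both terms are less than $1$. Let $Z$ be a maximal $(r/n)$-separated subset of $\Theta$. Let $z(y)$ be a point of $Z$ nearest to $y$, with ties broken in a fixed order, so that $\|y-z(y)\|\le r/n$. Put

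$$F=\{z(y_j):y_j\in C_{r_1}\},\qquad A(P)=\{x\in C:d(x,P)>r_2\}\quad\text{for }P\subseteq Z .$$

Let $\Pi$ contain each point of $Z$ with probability $\beta$, independently of the other points and of the seed.

If $\Pi\supseteq F$, every $y_j$ is at distance at least $r_1$ from $A(\Pi)$. Fix $t\in(r,r_1)$. If also $\mu(A(\Pi))>\alpha$, the method fails on $U_{A(\Pi),t}$ by Lemma 7(b).

Given the seed, the event $\Pi\supseteq F$ has probability $\beta^{|F|}$. Conditioning on it gives $\Pi$ the unconditional law of $\Pi\cup F$. Averaging the failure probability over $\Pi$ therefore yields

$$1-\rho\ge\mathbb E\big[\beta^{|F|}\,\mathbf 1\{\mu(A(\Pi\cup F))>\alpha\}\big]. \tag{3}$$

Take $X$ independent of $\Pi$ and of the seed. A ball of radius $r_2$ contains at most $(2n+5)^n$ points of $Z$, so $\mathbb P(d(X,\Pi)\le r_2)\le1/32$. Also

$$\mathbb P(d(X,F)\le r_2)\le\mathbb E\,m(B(X,r_3))<1/32 .$$

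Thus the expected fraction of $C$ outside $A(\Pi\cup F)$ is at most $1/16$. By Markov's inequality this fraction is below $1/2$ with probability at least $7/8$, and then the indicator in (3) equals $1$. Likewise $|F|\le8m(C_{r_1})$ with probability at least $7/8$. Hence

$$1-\rho\ge\tfrac34\,\beta^{8m(C_{r_1})}.$$

This is impossible for $\rho=1$. For $\rho<1$, our supposition gives $8m(C_{r_1})\log(1/\beta)<\ell/2$. Then $1-\rho>\frac34\sqrt{1-\rho}$, so $1-\rho>9/16$. This contradicts $\rho\ge1/2$. ∎

The third lemma is the usual random rounding of a fractional covering; compare [10], [11].

**Lemma 9.** *Let $m'$ be a measure of mass $M$ on $\Theta$, and let $H\subseteq\Theta$. If $m'(B(x,t))\ge1$ for all $x\in H$, there is $G\subseteq\Theta$ with $|G|\le cMn\log n$ and $H\subseteq G_{(1+1/n)t}$.*

*Proof:* We may assume $H\ne\emptyset$, so $M\ge1$. Let $Z$ be a maximal $(t/n)$-separated subset of $H$. Then

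$$|Z|\le\sum_{z\in Z}m'(B(z,t))\le M(2n+1)^n .$$

Draw $\lceil Mn\log(2n+1)\rceil$ independent points from $m'/M$. For each $z\in Z$, they all miss $B(z,t)$ with probability at most $(2n+1)^{-n}$. So for some outcome at most $M$ of these balls are missed. Let $G$ consist of the points drawn and the centres of the missed balls. ∎

*Proof of Theorem 1:* (i) The uniform measure on a finite $r$-net shows that $p^*>0$. For $N=\lfloor\ell/p^*\rfloor+1$, choose $\nu$ with $Np(\nu)\ge\ell$. If $A$ is compact and $\mu(A)>\alpha$, then $N$ independent draws from $\nu$ miss $A_r$ with probability at most $e^{-\ell}=1-\rho$. Lemma 7(a) gives the upper bound.

Conversely, for any method with confidence $\rho$, Lemma 7(b) gives $m(A_t)\ge\rho$ for all such $A$ and all $t>r$. Letting $t\downarrow r$, we get $p^*\ge p(m/N)\ge\rho/N$.

(ii) Take a method with $N=N^*$, and let $H=\{x\in\Theta:32\,m(B(x,r_3))\ge1\}$. Since $(1+1/n)r_3\le r_6$, Lemma 9 gives a set $G$ with $|G|\le cNn\log n$ and $H\subseteq G_{r_6}$. Add to $G$ a further $\lceil\Lambda N\rceil$ independent draws from $m/N$. Note that $\Lambda\le cn\log n$.

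Let $A$ be compact with $\mu(A)>2\alpha$. If $A$ meets $H$, then $G$ meets $A_{r_6}$. Otherwise the first term in Lemma 8, with $C=A$, is less than $1$. In that case $\rho<1$ and $m(A_{r_1})\ge\ell/\Lambda$, so the draws miss $A_{r_1}$ with probability at most $e^{-\ell}$. Apply Lemma 7(a) with $r_6$ and $2\alpha$ in place of $r$ and $\alpha$. ∎

We turn to the ball. Differentiation shows that $h$ is nondecreasing, concave and $1$-Lipschitz in each variable separately. In particular,

$$h(s,r)/s\text{ is nonincreasing in }s,\qquad h(s,r)/r\text{ is nonincreasing in }r. \tag{4}$$

Let $\psi=\arcsin r$. For $\alpha>0$ put $\bar s=(512n)^{1/n}s$. By (4),

$$h(\bar s,r)^n\le512n\,h(s,r)^n. \tag{5}$$

When $\bar s<1$, let $\phi=\arcsin\bar s$ and $\eta=1/(4n)$. Write $x=(x_1,x')\in\mathbb R\times\mathbb R^{n-1}$ and define the ring

$$D=\{x:\ \cos\phi-\eta\bar s\le x_1\le\cos\phi,\ \ (1-2\eta)\bar s\le\|x'\|\le(1-\eta)\bar s\}.$$

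It lies in the unit ball. Indeed, $\|x\|^2\le\cos^2\phi+\bar s^2=1$ if $x_1\ge0$, and $\|x\|\le\bar s$ otherwise.

Every point of $D$ is within $3\eta\bar s$ of the set

$$\Sigma=\{x:x_1=\cos\phi,\ \|x'\|=\sin\phi\},$$

which lies on the unit sphere. So $\|x\|^n\ge(1-3\eta)^n\ge1/4$ on $D$. Finally,

$$(1-\eta)^{n-1}-(1-2\eta)^{n-1}\ge(n-1)\eta(1-2\eta)^{n-2}\ge\tfrac1{16},$$

and therefore

$$\mu(D)\ge\frac{v_{n-1}}{v_n}\cdot\frac{\eta\,\bar s^n}{16}\ge\frac{\bar s^n}{128n}=4\alpha. \tag{6}$$

**Lemma 10.** *In the setting of Theorem 2, let $\alpha>0$. There is a random compact set $C\subseteq\Theta$ with $\mu(C)\ge2\alpha$ such that, for $X$ uniform in $C$ and every $y\in\Theta$,*

$$\mathbb P(y\in C_{r_1})\le2e\,h(\bar s,r)^n,\qquad \mathbb P(\|X-y\|\le r_3)\le8e^3r^n .$$

*Proof:* If $\bar s^2+r^2\ge1$, take $C=\Theta$. Otherwise $\bar\omega=\phi+\psi<\pi/2$ and $\sin\bar\omega=h(\bar s,r)$. Put

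$$a=\frac{\cos\psi}{\cos\bar\omega},\qquad b=\frac{\sin\phi}{\cos\bar\omega}.$$

The addition formulas give $a-\cos\phi=\sin\phi\tan\bar\omega$ and $b+r=a\sin\bar\omega$. By the first identity, every point of $\Sigma$ is at distance $b$ from $ae_1$, where $e_1$ is the first coordinate vector.

Let $O$ be a uniformly random orthogonal matrix. Let $\tau>0$ be independent of $O$, with $\tau^n$ uniform on $[1/2,1]$. Set $C=\tau OD$. By (6), $\mu(C)\ge2\alpha$.

For fixed $x\ne0$, the point $\tau Ox$ is uniform on a shell that holds half the volume of $B(0,\|x\|)$. Thus

$$\mathbb P(\|\tau Ox-y\|\le t)\le2\,(t/\|x\|)^n. \tag{7}$$

If $y\in C_{r_1}$ then, since $\bar s\le b$,

$$\|\tau O(ae_1)-y\|\le b+3\eta\bar s+r_1\le(1+1/n)\,a\sin\bar\omega .$$

The first bound follows from (7) with $x=ae_1$. For the second, write $X=\tau OX_0$, with $X_0$ uniform in $D$ and independent of $(\tau,O)$. Apply (7), using $\|X_0\|^n\ge1/4$ and $r_3^n\le e^3r^n$. ∎

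*Proof of Theorem 2:* We first bound $p(\nu_r)$ from below. Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^{n+1}$. A cap of angular radius $\vartheta$ has measure

$$\Phi(\vartheta)=\gamma\int_0^\vartheta n\sin^{n-1}t\,dt,\qquad\gamma=\frac{v_n}{(n+1)v_{n+1}}\ge\frac1{2(n+1)} .$$

For $0<\vartheta\le\pi/2$, the substitution $\sin t=y\sin\vartheta$ gives

$$\frac{\Phi(\vartheta)}{\sin^n\vartheta}=\gamma\int_0^1\frac{ny^{n-1}\,dy}{\sqrt{1-y^2\sin^2\vartheta}}. \tag{8}$$

This ratio is nondecreasing in $\vartheta$ and is at least $\gamma$.

Let $A\subseteq\Theta$ be compact and nonempty. Let $\tilde A$ be the set of points of the sphere whose first $n$ coordinates form a point of $A$. Projection does not increase area, so $\sigma(\tilde A)\ge\gamma\mu(A)$.

If $\xi$ is within angle $\psi$ of some $\zeta\in\tilde A$, then

$$\|\xi\cos\psi-\zeta\|^2\le1-\cos^2\psi=r^2 .$$

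The first $n$ coordinates of $\xi\cos\psi$ then form a point of $A_r$. So $\nu_r(A_r)$ is at least the measure of the angular $\psi$-neighbourhood of $\tilde A$. Taking $A$ to be a single point gives

$$\nu_r(B(x,r))\ge\Phi(\psi)\ge\gamma r^n\qquad\text{for all }x\in\Theta. \tag{9}$$

This proves the first inequality of (1) for $\alpha=0$.

Now let $\mu(A)>\alpha>0$, and choose $\phi_0$ with $\Phi(\phi_0)=\gamma\alpha$. By (8), $\phi_0\le\arcsin s$, so $s_0=\sin\phi_0\le s$. The spherical isoperimetric inequality [12] states that a closed set of measure at least $\Phi(\phi_0)$ has an angular $\psi$-neighbourhood of measure at least $\Phi(\phi_0+\psi)$. With (8) and (4), it gives

$$\nu_r(A_r)\ge\Phi\big(\min\{\phi_0+\psi,\tfrac\pi2\}\big)\ge\Phi(\phi_0)\Big(\frac{h(s_0,r)}{s_0}\Big)^n\ge\gamma\alpha\Big(\frac{h(s,r)}s\Big)^n=\gamma h^n .$$

This proves the first inequality of (1).

For the upper bound in (2), Theorem 1(i) now gives $N^*\le2(n+1)\ell h^{-n}+1$. Next let $t=r/(1+1/n)$. By (9) with $t$ in place of $r$, Lemma 9 applies to $m'=\nu_t/(\gamma t^n)$ and $H=\Theta$. It yields a set $G$ with $G_r=\Theta$ and $|G|\le cn^2(\log n)r^{-n}$. By Lemma 7(a), evaluating $G$ has confidence $1$.

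It remains to prove the last inequality of (1) and the lower bound in (2). Let $\alpha>0$ and take $C$ from Lemma 10. By (5), every $\nu$ satisfies

$$p(\nu)\le\mathbb E\,\nu(C_r)\le1024e\,n\,h^n .$$

This completes (1). Now apply Lemma 8 to each realization of $C$, bound the maximum by the sum, and take expectations. We obtain

$$1\le N\Big(256e^3r^n+\frac{1024e\,n\Lambda}{\ell}\,h^n\Big).$$

Since $\Lambda\le cn\log n$, this is the lower bound in (2).

The case $\alpha=0$ follows by letting $\alpha\downarrow0$. Indeed, $p^*$ is nondecreasing in $\alpha$, $N^*$ is nonincreasing in $\alpha$, and $h$ is continuous. ∎

Theorem 3 rests on the following isoperimetric inequality.

**Lemma 11.** *Let $0<\kappa\le1$ and $M=\max_kks_k^\kappa$. There is a probability measure $\nu$ on $[-1,1]$ such that, for every $n\ge1$ and every compact $A\subseteq[-1,1]^n$,*

$$M^n\,\nu^{\otimes n}(A_r)\ge\mu(A)^\kappa ,$$

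*where $A_r$ is taken in the maximum norm.*

*Proof:* Let $n=1$. For $y\in\mathbb R$, let $F(y)$ be the supremum of $\sum_j\mu(I_j)^\kappa$ over finite families of intervals $I_j=[a_j,b_j]\subseteq[-1,1]$ with gaps greater than $2r$ and with $b_j+r\le y$. The empty family is allowed.

A family of $k$ such intervals has $k\le\lceil1/r\rceil$ and total measure at most $ks_k$. By concavity, $0\le F\le M$. The function $F$ is nondecreasing. For $I=[a,b]\subseteq[-1,1]$ and $y<a-r$, appending $I$ to a family shows that

$$F(b+r)\ge F(y)+\mu(I)^\kappa .$$

So the Stieltjes measure of $F$ has mass at most $M$, and gives $[a-r,b+r]$ mass at least $\mu(I)^\kappa$. Move any mass outside $[-1,1]$ to the nearest endpoint, and add mass until the total is $M$. Call the result $M\nu$. Then $M\nu(I_r)\ge\mu(I)^\kappa$.

Cut a compact set $A$ at its gaps longer than $2r$, and let $I_j$ be the convex hulls of the pieces. The sets $(I_j)_r$ are disjoint and their union is $A_r$. Hence

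$$M\nu(A_r)\ge\sum_j\mu(I_j)^\kappa\ge\mu(A)^\kappa .$$

For $n>1$ we use induction. For $0<t\le1$, let $E(t)$ be the set of $x\in[-1,1]$ at which the section of $A$ has uniform measure at least $t$. This set is compact, because the measure of the sections is upper semicontinuous. Let $f(t)$ be its uniform measure.

At each point of $E(t)_r$, the section of $A_r$ has $\nu^{\otimes(n-1)}$-measure at least $t^\kappa/M^{n-1}$, by the induction hypothesis. Integrating over levels and using the case $n=1$,

$$M^n\nu^{\otimes n}(A_r)\ge\int_0^1\kappa t^{\kappa-1}M\nu(E(t)_r)\,dt\ge\int_0^1\kappa t^{\kappa-1}f(t)^\kappa\,dt .$$

Since $f$ is nonincreasing, $V(t)=\int_0^tf$ satisfies $V(t)\ge tf(t)$. Thus $(V^\kappa)'\le\kappa t^{\kappa-1}f^\kappa$ almost everywhere. The last integral is therefore at least $V(1)^\kappa=\mu(A)^\kappa$. ∎

*Proof of Theorem 3:* Take $(k_1,\dots,k_n)$ attaining $N_\square$. On axis $j$, place $k_j$ intervals of relative length $s_{k_j}$ with gaps $2r$, and shrink each slightly. Their products are $N_\square$ compact boxes of measure greater than $\alpha$, with disjoint $r$-neighbourhoods. Hence $p^*\le1/N_\square$.

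Let $K=\lceil1/r\rceil$. If $s_K^n>\alpha$, then $N_\square=K^n$. A grid of $K^n$ points is an $r$-net, so $p^*\ge1/N_\square$.

Otherwise, pass from $(1,\dots,1)$ to $(K,\dots,K)$ by repeatedly raising a smallest entry by one. Let $(k_j)$ be the first vector with $\prod_js_{k_j}\le\alpha$. Comparison with its predecessor gives $\prod_jk_j\le2N_\square$. Its entries lie in $\{k,k+1\}$ for some $k<K$.

The points $(\log(1/s_i),\log i)$ lie on the graph of

$$x\mapsto\log\frac{1+r}{e^{-x}+r},$$

a concave function with slope in $(0,1)$. Let $\kappa$ be the slope of the chord joining the points with $i=k$ and $i=k+1$. By concavity, both indices attain the maximum $M$ in Lemma 11. That lemma gives

$$p^*\ge\frac{\alpha^\kappa}{M^n}\ge\frac{\prod_js_{k_j}^\kappa}{\prod_jk_js_{k_j}^\kappa}\ge\frac1{2N_\square}.$$

For the last statement, use the chord joining $i=1$ and $i=2$. Since $s_1=1$ and $s_2=(1-r)/2$, its slope is the stated $\kappa$, and $M=1$. Thus $N_\square\le1/p^*\le\alpha^{-\kappa}$. Choose $j\ge0$ with $s_2^j>\alpha\ge s_2^{j+1}$. Then $j\le\log_2(1/\alpha)\le n$, and $N_\square\ge2^j\ge\alpha^{-\kappa}/2$. ∎

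*Proof of Proposition 4:* (i) Draw a uniform point of $(1+r)\Theta$, and let $\nu$ be the law of its nearest point in $\Theta$. Let $A$ be compact with $\mu(A)>\alpha$. By convexity, $A+r\Theta\subseteq(1+r)\Theta$. Every point of $A+r\Theta$ is within $r$ of $A$, and projection onto $\Theta$ does not increase this distance.

The Brunn–Minkowski inequality [12] states that $\mathrm{vol}(A+A')^{1/n}\ge\mathrm{vol}(A)^{1/n}+\mathrm{vol}(A')^{1/n}$ for nonempty compact sets. Hence

$$\nu(A_r)\ge\frac{\mathrm{vol}(A+r\Theta)}{(1+r)^n\,\mathrm{vol}(\Theta)}\ge\Big(\frac{s+r}{1+r}\Big)^n .$$

The weighted inequality of arithmetic and geometric means gives $(s+r)/(1+r)\ge s^{1/(1+r)}$.

(ii) We have $h\le s+r\sqrt{1-s^2}$, so $h^n\le\alpha\exp(nr\sqrt{1-s^2}/s)$. For $s=0.45$,

$$\sqrt{1-s^2}/s<1.99<\tfrac52\log(1/s).$$

Now apply (1).

(iii) Let $k=\lceil1/\alpha\rceil-1$. Then $k<r^{-n}$, so we can choose $t>r$ with $k\le t^{-n}$. A maximal $t$-separated subset of the open unit ball has at least $t^{-n}$ points, since the balls of radius $t$ about them cover it.

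Let $\Theta$ be the union of $k$ equal, sufficiently small closed balls centred at such points. Each ball $A$ has $\mu(A)=1/k>\alpha$ and $A_r=A$. Hence $p^*\le1/k$. ∎

*Proof of Proposition 5:* Consider a method with $T\ge1$ samples, and run it with Bernoulli answers of mean $1/2$. Let $m_1(S)$ be the expected number of samples taken in $S$, and let $m_2$ be the law of the output.

Put $\nu=(m_1/T+m_2)/2$ and let $p>p^*$. There are a compact $A$ with $\mu(A)>\alpha$, and a number $t\in(r,3r/2]$, such that $\nu(A_t)<p$.

Now let the answers be Bernoulli with mean $U=1/2+U_{A,t}$. Here $U_{A,t}\le3\epsilon/2\le1/4$, and success requires an output in $A_t$. For $0\le z\le1/4$,

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+z)\big)=-\tfrac12\log(1-4z^2)\le4z^2 .$$

By the chain rule, the divergence of the first run from the second is at most $9\epsilon^2m_1(A_t)\le18\epsilon^2Tp$. Pinsker's inequality gives

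$$\tfrac12\le\rho\le2p+\sqrt{9\epsilon^2Tp}.$$

Letting $p\downarrow p^*\le1/8$ yields $T\ge1/(144\epsilon^2p^*)$. The lower bound on the ball follows from (1).

For the upper bound let $r'=(1-1/n)r$. By (1) and (4), $\lceil8(n+1)h^{-n}\log\frac2{1-\rho}\rceil$ draws from $\nu_{r'}$ include a point of $\Theta((1-1/n)\epsilon,\alpha)$, except with probability at most $(1-\rho)/2$.

Given $N$ distributions on $[0,1]$, median elimination [17] finds one whose mean is within $\epsilon'$ of the largest. It fails with probability at most $\delta\le1/2$ and uses at most $cN\epsilon'^{-2}\log(1/\delta)$ samples. Apply it to the points drawn, with $\epsilon'=\epsilon/n$ and $\delta=(1-\rho)/2$. ∎

*Proof of Proposition 6:* On the criterion $U_{A,t}$, success requires one of the $N$ points to lie in $A_t$. Letting $t\downarrow r$ gives $\rho\le Np(\mu)$. So it is enough to prove $p(\mu)\le cn^2h(s,\tilde r)^n$.

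As before, we may assume $\alpha>0$. If $\bar s\ge1$, the claim follows from (5) with $\tilde r$ in place of $r$. Otherwise $p(\mu)\le\mu(D_r)$ by (6). Put

$$t=r+3\eta\bar s<\sqrt2,\qquad\tilde t=t\sqrt{1-t^2/4}=\sin\big(2\arcsin(t/2)\big).$$

For $y\in D_r$, the planar point $(y_1,\|y'\|)$ lies in the unit disc and in the disc of radius $t$ about $(\cos\phi,\sin\phi)$.

If $\phi+2\arcsin(t/2)<\pi/2$, neither disc contains the highest point of the other. The highest point of their intersection is then a corner, at height $\sin(\phi+2\arcsin(t/2))$. So in all cases $\|y'\|\le h(\bar s,\tilde t)$.

Also, $y_1$ lies in an interval of length $2t\le3\tilde t\le3h(\bar s,\tilde t)$. Hence

$$\mu(D_r)\le\tfrac{3n}2\,h(\bar s,\tilde t)^n .$$

The map $t\mapsto t\sqrt{1-t^2/4}$ is $1$-Lipschitz on $[0,\sqrt2]$, and $h$ is $1$-Lipschitz in its second variable. Since $\bar s\le h(\bar s,\tilde r)$,

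$$h(\bar s,\tilde t)\le h(\bar s,\tilde r)+3\eta\bar s\le(1+1/n)\,h(\bar s,\tilde r).$$

Inequality (5), with $\tilde r$ in place of $r$, completes the proof. ∎

## References

[1] A. Lecchini-Visintini, J. Lygeros and J. Maciejowski. Stochastic optimization on continuous domains with finite-time guarantees by Markov chain Monte Carlo methods. arXiv:0906.1055, 2009.

[2] S. H. Brooks. A discussion of random methods for seeking maxima. *Operations Research*, 6, 1958.

[3] M. Vidyasagar. Randomized algorithms for robust controller synthesis using statistical learning theory. *Automatica*, 37, 2001.

[4] R. Tempo, E. W. Bai and F. Dabbene. Probabilistic robustness analysis: explicit bounds for the minimum number of samples. *Systems & Control Letters*, 30, 1997.

[5] A. G. Sukharev. Optimal strategies of the search for an extremum. *USSR Computational Mathematics and Mathematical Physics*, 11, 1971.

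[6] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[7] C. Malherbe and N. Vayatis. Global optimization of Lipschitz functions. arXiv:1703.02628, 2017.

[8] F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977, 2021.

[9] X.-Y. Gong and M. Sellke. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv preprint, 2023.

[10] C. A. Rogers. Covering a sphere with spheres. *Mathematika*, 10, 1963.

[11] S. Artstein-Avidan and B. A. Slomka. On weighted covering numbers and the Levi–Hadwiger conjecture. *Israel Journal of Mathematics*, 209, 2015.

[12] M. Ledoux. *The Concentration of Measure Phenomenon*, Chapter 2. American Mathematical Society, 2001.

[13] A. Ingber, T. Courtade and T. Weissman. Compression for quadratic similarity queries. *IEEE Transactions on Information Theory*, 61, 2015.

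[14] B. Bollobás and I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica*, 11, 1991.

[15] S. G. Bobkov. Isoperimetric problem for uniform enlargement. *Studia Mathematica*, 123, 1997.

[16] J. Noonan and A. Zhigljavsky. Improving exploration strategies in large dimensions and rate of convergence of global random search algorithms. *Journal of Global Optimization*, 88, 2024.

[17] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7, 2006.
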